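\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amssymb,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{esa}{Guiding example}

\newcommand{\UU}{\mathcal{U}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\title[Shortest confidence intervals and the price of merging]{The shortest confidence intervals for the number of different objects in data streams, and the price of merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how much memory is needed to enclose the number $F_0$ of distinct objects of a stream in an interval $[\ell,\rho\ell]$ with confidence $1-\delta$, when the hash functions are not charged. Up to small additive terms, summaries that can be merged need $\Theta(\log(1/\delta)/\log^2\rho)$ bits on average, for every $\rho>1$. The lower bound assumes no algebraic law for the merge, and the Flajolet--Martin bitmap attains it. For $\rho\ge2$, semilattice sketches of fixed size need $\Theta(\log(1/\delta)/\log\rho)$ bits, whereas algorithms that only read the stream sequentially need $\Theta(\log(1/\delta)/\rho)$ bits. Hence merging, which is known to cost only a constant factor for narrow intervals, may require exponentially more memory for wide ones. The main tool is an exact simulation of an arbitrary mergeable summary of $B$ bits by a procedure that meets only $O(B\log(2+F_0/B))$ of the objects, on average.
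\end{abstract}
\maketitle

\section{Introduction}
A streaming algorithm reads a long sequence of objects once and keeps only a short state. When the task is to count \emph{the number $F_0$ of distinct objects}, the answer is random and approximate, and it is naturally reported as a confidence interval. Three quantities then compete: the memory, the ratio $\rho$ between the endpoints of the interval, and the probability $\delta$ that the interval misses $F_0$.

Aletti \cite{Ale} builds such intervals from Chernoff bounds for a class of Flajolet--Martin algorithms (FMa), and minimizes their length in logarithmic scale. That paper stresses two features of FMa. Their statistics are strongly skewed, and their states are combined by a semilattice operation, such as $\max$, so that the summaries of different streams can be merged. Two questions follow. Can another way of merging give essentially shorter intervals than $\max$? And is the heavy tail of FMa forced by the counting problem, or by the ability to merge?

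\subsubsection*{State of the art.}
The class FMa starts with \cite{FM}. For a universe of $U$ objects and $\rho=1+\varepsilon\le2$, the optimal memory is $\Theta(\varepsilon^{-2}\log(1/\delta)+\log U)$, hash functions included \cite{KNW,JW,Bla}. Karayel \cite{Kar} reaches this bound with a mergeable summary, so that in this range merging costs at most a constant factor. The leading constants are studied, through the variance, in \cite{Lang,PW,PWY,JWY}; the lower bounds in these works concern the subclass of linearizable sketches. Gerin \cite{Ger} proves non-asymptotic tail bounds for HyperLogLog. Large ratios $\rho$ are considered in \cite{CK} for deterministic algorithms, and in \cite{LLWZ} for streams with deletions. To our knowledge, the joint dependence on $\rho$ and $\delta$ was not known beyond bounded $\rho$.

General merge operations were formalized in \cite{MUD,ACH}. Feldman et al.\ \cite{MUD} show that a streaming algorithm can be made mergeable if, for each value of its random bits, its answer does not depend on the order of the data. They also construct problems that separate the two models. For semilattice and linear sketches, Cohen et al.\ \cite{CNSSS} show that, once a random base set is added to the input, only a small pool of objects can affect the sketch. This is the closest precedent of our main tool, and its proofs use the algebraic structure of those sketches.

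\subsubsection*{Original Contribution.}
We answer both questions, with matching upper and lower bounds. Up to constant factors and small additive terms, the optimal number of bits is as follows (Theorem~\ref{thm:main}).
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Class of algorithms & Memory & Range\\
\hline
sequential algorithms, mean or fixed size & $\log(1/\delta)/\rho$ & $\rho\ge2$\\
all mergeable summaries, mean size & $\log(1/\delta)/\log^2\rho$ & $\rho>1$\\
semilattice sketches, fixed size & $\log(1/\delta)/\log\rho$ & $\rho\ge2$\\
\hline
\end{tabular}
\end{center}
The second line is attained by the compressed Flajolet--Martin bitmap with an analytic interval, at all the confidence levels at once. Thus no merge operation, associative or not, improves on FMa by more than a constant factor. The first line shows that the heavy tail is due to merging. For instance, with $\delta=1/U$ and $\rho=\log U$, a sequential algorithm needs only $O(\log\log U)$ bits, while every mergeable summary needs $(\log U)^{1-o(1)}$ bits.

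The central point is the lower bound in the second line. It is false for sequential algorithms, so it cannot come from a reduction to one-way communication. We deduce it from a structural result, Theorem~\ref{thm:sim}, which applies to any problem whose correct answers depend only on the set of the objects. Every mergeable summary of $B$ bits can be replaced, with no increase of the error probability, by $O(B\log U)$ adaptively chosen maxima over that set, on average. The statement is in the spirit of the reduction of turnstile algorithms to linear sketches \cite{LNW}.

\subsubsection*{Organization of the paper.}
Section~\ref{sec:par} fixes the parameters and the classes of algorithms. Section~\ref{sec:alg} describes one algorithm for each class. The main result opens Section~\ref{sec:main}, and the simulation by maxima is stated in Section~\ref{sec:max}. Section~\ref{sec:disc} discusses consequences and limits. The complete proofs are in the Supplementary Material at the end of the paper.

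\section{Description of the parameters and of the classes of algorithms}\label{sec:par}
The objects belong to a universe $\UU$ of size $U\ge16$. Logarithms are natural unless a base is shown, and we write
\[
D=\log(1/\delta),\qquad L=\log\rho .
\]
Each algorithm has free access to a random \emph{seed} $\omega$, independent of the input. This covers the ideal hash functions of \cite{FM,Ale}. For each seed, the \emph{states} form a prefix-free set of binary strings. The operations below depend only on their arguments and on the seed, and they may also toss private coins. A \emph{query} maps a state to a number $\ell\ge0$.

\begin{definition}
A \emph{sequential algorithm} has an initial state, a query, and an update that maps a state and an object to a state. Its inputs are the finite streams.

A \emph{mergeable summary} has a state for the empty set, a query, an operation that creates a state from an object, and a \emph{merge} that maps two states to a state. Its inputs are the \emph{merge circuits}. These are finite acyclic circuits with one output, in which each input gate carries an object or the empty set, and each other gate merges the states of two earlier gates. The \emph{set of the circuit} consists of the objects from which the output can be reached.

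A \emph{semilattice sketch} is a mergeable summary without private coins whose merge is associative, commutative and idempotent for every seed, with the empty state as neutral element.
\end{definition}

The same object may occur many times in an input, and $F_0$ denotes the number of distinct objects of the stream, or the size of the set of the circuit. Without private coins, a circuit gives the same state as its unfolding into a tree. Our lower bounds therefore cover the algorithms with shared randomness that are correct on all merge trees, as in \cite{MUD}. If an empty state is missing, it can be added at the cost of one bit.

\begin{definition}
An algorithm gives a \emph{$(\rho,\delta)$-interval} if, for every input,
\[
P(\ell\le F_0\le\rho\ell)\ge1-\delta .
\]
For an integer $B\ge1$, it has \emph{mean size} $B$ if, for every input, the expected length of the resulting state is at most $B$. It has \emph{fixed size} $B$ if all its states have length at most $B$.
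\end{definition}

Thus $L$ is the $\log$-length of the interval and $1-\delta$ is its level.

\begin{esa}
We ask for the order of magnitude of $F_0$ with high probability: $\rho=\log U$ and $\delta=1/U$. Then $D=\log U$ and $L=\log\log U$. The usual median of independent repetitions uses at least $D/L$ copies of a basic sketch, up to a constant factor.
\end{esa}

\section{Description of the algorithms}\label{sec:alg}
The seed provides independent standard exponential variables, denoted by $\eta(\cdot)$. Each algorithm also keeps one bit that tells whether an object has been seen, and it answers $\ell=0$ if none has. We therefore assume $F_0\ge1$ in their analysis.

\subsubsection*{Algorithm 1 (bitmap).}
This is a variant with independent cells of the sketch of \cite{FM}. As in \cite{Lang}, it is stored in compressed form and it is queried through its number of ones.
\begin{description}
\item[Streaming] There is one bit for each pair $(c,k)$, with $1\le c\le m$ and $k\ge0$. The object $o$ sets this bit if $\eta(o,c,k)\le e^{-k}$. The merge is the bitwise maximum.
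\item[Querying] Let $\mathcal Y$ be the number of ones divided by $m$, and set
\[
h(x)=\sum_{k\ge0}\big(1-e^{-xe^{-k}}\big),\qquad
I_\delta=\Big\{x\ge1:\ |h(x)-\mathcal Y|\le\sqrt{\tfrac{5\log(2/\delta)}{2m}}\Big\}.
\]
Return $\ell=\min I_\delta$, or $0$ if $I_\delta$ is empty.
\end{description}

\subsubsection*{Algorithm 2 (registers with a common floor).}
This is LogLog \cite{DF} in base $R=\rho^{1/3}$, where $\rho\ge2$, with the common cut-level of \cite{Kar}. Let $m$ be odd, and let $k_{\max}=\lfloor\log_R(U/\log2)\rfloor+1$. For a vector $X\in\{0,\dots,k_{\max}\}^m$, define
\[
\kappa(X)=\min\Big\{\kappa\in\{0,1,\dots\}:\sum_c(X_c-\kappa)_+\le8m\Big\},\qquad \bar X_c=\max(X_c,\kappa(X)).
\]
\begin{description}
\item[Streaming] Let $X_c(o)$ be $\lfloor-\log_R\eta(o,c)\rfloor$, truncated to $[0,k_{\max}]$. The state of $o$ is $\overline{X(o)}$. The merge of $X$ and $X'$ is $\overline{X\vee X'}$, where $\vee$ is the componentwise maximum.
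\item[Querying] If $M$ is the median of the stored vector, return $\ell=R^{M-1}\log2$.
\end{description}

\subsubsection*{Algorithm 3 (restarts).}
This algorithm is sequential, and it has two integer parameters $m,K\ge1$. It stores a stage number $j$ and $m$ bits, all initially zero. Let $M_j=2^{\lfloor j/K\rfloor}$.
\begin{description}
\item[Streaming] The object $o$ sets the bit $c$ if $\eta(o,c,j)\le1/M_j$. If at least $m/2$ bits are now set, clear all of them and increase $j$ by one. Stop updating when $\lfloor j/K\rfloor$ reaches $\lceil\log_2U\rceil+6$.
\item[Querying] Return $\ell=M_j/64$.
\end{description}

\subsection{Mathematical and statistical analysis of the algorithms}
The following three lemmas are proved in Section~\ref{app:upper}. All the implied constants are absolute.

\begin{lemma}\label{lem:bitmap}
Algorithm~1 is a semilattice sketch of mean size $O(m+\log\log U)$. For every $F_0\ge1$ and every $\delta\in(0,1)$, we have $P(F_0\in I_\delta)\ge1-\delta$, and the $\log$-length of $I_\delta$ is at most $\sqrt{160\log(2/\delta)/m}$.
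\end{lemma}

\begin{lemma}\label{lem:floor}
Algorithm~2 is a semilattice sketch of fixed size $9m+O(\log\log U)$. It gives a $(\rho,3\rho^{-c_1m})$-interval, where $c_1>0$ is an absolute constant.
\end{lemma}

\begin{lemma}\label{lem:restart}
Algorithm~3 has fixed size $m+O(\log K+\log\log U)$, and it gives a $(1024K,2e^{-mK/2})$-interval.
\end{lemma}

Algorithm~3 uses the same $m$ bits for $K$ independent tests at each scale, so that its error exponent is of order $mK$. Its state depends on the order and on the repetitions of the objects. These may move the answer by a factor of order $K$, which is absorbed by the width of the interval.

\section{Optimal confidence intervals for $F_0$}\label{sec:main}
Each of the three algorithms is optimal in its class.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $\rho>1$, $0<\delta\le1/10$ and $U\ge40\rho^2D/L^2$. Among the algorithms that give a $(\rho,\delta)$-interval:
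\begin{enumerate}
\item[(a)] every mergeable summary of mean size $B$ has
\[
B\ge c\,\frac{\log(1/\delta)}{\log^2\rho},
\]
and there is a semilattice sketch of mean size at most $C(D/L^2+\log\log U)$;
\item[(b)] if $\rho\ge2$, every semilattice sketch of fixed size $B$ has
\[
B\ge c\,\frac{\log(1/\delta)}{\log\rho},
\]
and there is one of fixed size at most $C(D/L+\log\log U)$;
\item[(c)] if $\rho\ge2$, every sequential algorithm of mean size $B$ has
\[
B\ge c\,\frac{\log(1/\delta)}{\rho},
\]
and there is one of fixed size at most $C(D/\rho+L+\log\log U)$.
\end{enumerate}
The upper bounds do not need the condition on $U$.
\end{theorem}

\begin{proof}[Proof of the upper bounds, and sketch of the lower bounds]
For (a), take $m=\lceil160\log(2/\delta)/L^2\rceil$ in Lemma~\ref{lem:bitmap}. For (b), take the least odd $m\ge\log(3/\delta)/(c_1L)$ in Lemma~\ref{lem:floor}. For (c) with $\rho\ge1024$, take $K=\lfloor\rho/1024\rfloor$ and $m=\lceil2\log(2/\delta)/K\rceil$ in Lemma~\ref{lem:restart}. For $2\le\rho<1024$, use the sketch of (b) sequentially.

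The lower bounds are proved in full in Sections~\ref{app:a}--\ref{app:c}. The one in (a) has two steps.
\begin{description}
\item[First step] By Theorem~\ref{thm:sim} below, a mergeable summary on $n$ objects can be simulated by a procedure that meets only $O(B\log(2+n/B))$ members of the set, on average.
\item[Second step] We choose $n$ of order $\rho^2D/L^2$, and we compare two random sets whose densities differ by a factor $\rho^2$. For large $\rho$, the procedure meets about $BL$ members, and each one gives a relative entropy $O(L)$. A test with error $\delta$ needs a relative entropy of order $D$, and so $D=O(BL^2)$.
\end{description}
In (b), only $B$ objects determine the state, which saves one factor $L$. In (c), we compare a block repeated about $2\rho$ times with as many independent blocks.
\end{proof}

\subsection{Connection with the $\max$ function}\label{sec:max}
The next result does not refer to the query, so it is not specific to counting.

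\begin{theorem}\label{thm:sim}
Consider a mergeable summary of mean size $B$. To each $A\subseteq\UU$ one can associate a random merge circuit $\mathcal C(A)$, independent of the seed, whose set is $A$ and which has $O(U^2)$ gates, so that the following holds. There is a randomized procedure that receives the seed, asks questions of the form ``does $o$ belong to $A$?'' in $\lceil\log_2U\rceil+2$ rounds, and returns a state. For every $A\subseteq\UU$:
\begin{enumerate}
\item[(i)] given the seed, the returned state has exactly the law of the output of $\mathcal C(A)$;
\item[(ii)] the expected number of questions answered ``yes'' is at most
\[
48\,B\log_2\Big(2+\frac{|A|}{B}\Big).
\]
\end{enumerate}
\end{theorem}

Suppose that $\UU$ is ordered, and that a round asks about the objects of a set $Q$. We can list $Q\cap A$ by asking repeatedly for the largest member of $A$ in the part of $Q$ that is not yet listed. This takes $|Q\cap A|+1$ maxima. The whole procedure therefore uses $O(B\log U)$ maxima over $A$ on average. By (i), it inherits every error guarantee of the summary, however small the error is. We make no claim about its running time.

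The proof is in Section~\ref{app:sim}, and its idea is the following. Before an object contributes to the output, we merge it with a random half of a pool of states built in the same way from random objects. A state of $B$ bits cannot tell which members of a large pool were used. By symmetry, it hardly notices the new object either. We repeat this with pools of size $1,2,4,\dots$. After the pool of size $n$, a random object is both present and distinguishable from an absent one with probability only $O(B/n)$. Hence each pool can be generated with $O(B)$ positive answers.

\section{Analytical asymptotic discussion}\label{sec:disc}
Theorem~\ref{thm:main} may be read as a statement on the $\log$-shortest interval for a given memory. Set $x=D/B$, and assume that $U$ is large and that $B$ dominates the additive terms. For mergeable summaries of mean size $B$, the shortest $\log$-length is $\Theta(\sqrt x)$. For large $x$, it is $\Theta(x)$ for semilattice sketches of fixed size, and only $\Theta(\log x)$ for sequential algorithms.

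\begin{esa}[Continued]
For $\rho=\log U$ and $\delta=1/U$, the condition of Theorem~\ref{thm:main} holds for large $U$. Algorithm~3 uses $O(\log\log U)$ bits. The optimal mean size of a mergeable summary is $\Theta(\log U/(\log\log U)^2)$, and the optimal fixed size of a semilattice sketch is $\Theta(\log U/\log\log U)$.
\end{esa}

Some lower bound on $U$ is necessary. Indeed, one bit for each block of $\lfloor\rho\rfloor$ objects of the universe gives an interval of ratio $\rho$ that never fails. The lower bound in (a) does not need huge inputs, since it uses circuits with $O(n^2)$ gates on $n=O(\rho^2D/L^2)$ objects.

Our results have two limits. First, the seed is free. The lower bounds remain valid when it is charged, but Algorithm~3 uses a new ideal hash function at each stage, and we do not claim its bound in that model. Second, for summaries of \emph{fixed} size with an \emph{arbitrary} merge, Theorem~\ref{thm:main} only places the optimum between $D/L^2$ and $D/L$.

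\section{Conclusions}
For wide confidence intervals, the memory needed to count distinct objects depends on how the states may be combined. If they must be merged, the compressed Flajolet--Martin bitmap is optimal in mean size, up to a constant factor and an additive $O(\log\log U)$, for every width and every level. If the stream is read sequentially, restarts may save an exponential amount of memory. It remains open whether a non-associative merge can improve on semilattices when the size is fixed.

\appendix
\section*{Supplementary Material}
\numberwithin{equation}{section}

\section{Information inequalities used in the paper}
Entropy $H$, mutual information $I$ and relative entropy $\KL$ are measured in nats, and $\TV(\mu,\nu)=\frac12\sum_z|\mu(z)-\nu(z)|$. We use the chain rules, the data processing inequality and Pinsker's inequality $\KL\ge2\TV^2$; see \cite{CT}.

Let $X$ be the state reached by an algorithm of mean size $B$ on a random input that is independent of the seed and of the private coins. Since the states are prefix-free for each seed,
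\begin{equation}\label{eq:kraft}
H(X\mid\omega)\le B\log2 .
\end{equation}

Let $\delta\le1/10$, and suppose that an event has probability at least $1-2\delta$ under $P$ and at most $2\delta$ under $Q$. By data processing,
\begin{equation}\label{eq:test}
\KL(P\|Q)\ge(1-4\delta)\log\frac{1-2\delta}{2\delta}\ge0.6\log\frac{0.4}{\delta}\ge\frac D3 .
\end{equation}

The next lemma is the usual direct-sum step of information complexity; compare \cite{BJKS}.

\begin{lemma}\label{lem:infl}
Let $\xi_0,\dots,\xi_n$ be independent fair bits, independent of a random element $G$, and let $X$ be a discrete random variable. Let $s_i(G)$ be the total variation distance between the conditional laws of $X$ given $(G,\xi_i=1)$ and given $(G,\xi_i=0)$. Then
\[
\sum_{i=0}^nE\big(s_i(G)^2\big)\le2H(X\mid G).
\]
\end{lemma}
\begin{proof}
Given $G$, the information between $\xi_i$ and $X$ is the mean relative entropy of the two conditional laws from their average. Each of them is at distance $s_i/2$ from that average. Pinsker's inequality then gives $I(\xi_i;X\mid G)\ge E(s_i^2)/2$. Since the bits are independent given $G$,
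\[
\sum_iI(\xi_i;X\mid G)\le I(\xi_0,\dots,\xi_n;X\mid G)\le H(X\mid G).\qedhere
\]
\end{proof}

\section{Proof of the main results}

\subsection{Detailed proof of Theorem~\ref{thm:sim}}\label{app:sim}
To \emph{shuffle} a list of gates means to put it in uniformly random order and to merge it from left to right. The shuffle of the empty list is an input gate that carries the empty set. Set $t=\lceil\log_2(2U)\rceil$ and $n_k=2^k$. Let $\pi$ be the law on $\UU\cup\{\bot\}$ with $\pi(\bot)=1/2$ and $\pi(o)=1/(2U)$ for $o\in\UU$.

\medskip
\noindent\textbf{First step: the circuit.}
We define recursively some gates, called \emph{tokens}, each with a level and a label in $\UU\cup\{\bot\}$.
\begin{itemize}
\item A token of level $0$ with label $o$ is an input gate. It carries $o$ if $o\in A$, and the empty set otherwise.
\item For $0\le k<t$, the \emph{pool} $\mathcal P_k$ consists of $n_k$ new tokens of level $k$, with independent labels of law $\pi$.
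\item To build a new token of level $k+1$ with label $o$, take a new token of level $k$ with label $o$, add each member of $\mathcal P_k$ independently with probability $1/2$, and shuffle this list.
\end{itemize}
Different tokens share the pools. All their other gates are new, and all the random choices are independent. The circuit $\mathcal C(A)$ takes one new token of level $t$ for each label $o\in\UU$, and merges these $U$ tokens in a fixed order.

The set of $\mathcal C(A)$ is exactly $A$. A new token of level $k$ needs at most $2^k$ new gates, so there are $O(U^2)$ gates in all.

\medskip
\noindent\textbf{Second step: the procedure.}
Let $G_k$ consist of the seed and of the states of the members of $\mathcal P_0,\dots,\mathcal P_{k-1}$. Given $G_{k+1}$, let $W_k(z,\cdot)$ be the law of the shuffle of a state $z$ with a random subset of $\mathcal P_k$, chosen as above. Let $W_k^\circ$ be the law of the shuffle of the random subset alone.

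Given the seed, let $\mu_0^o$ be the law of the state created from $o$, and let $\nu_0$ be the law of the empty state. Define
\[
\mu_{k+1}^o=\mu_k^oW_k,\qquad \nu_{k+1}=\nu_kW_k,\qquad p_k(o)=\TV(\mu_k^o,\nu_k).
\]
For all $o\in\UU$, the laws $\mu_k^o$ and $\nu_k$ are functions of $G_k$, and these functions do not involve $A$. Given $G_k$ and their labels, the new tokens of level $k$ have independent states. A token with label $o$ has law $\mu_k^o$ if $o\in A$, and law $\nu_k$ otherwise.

By splitting off the common part of the two laws, we find probability laws $\gamma,\sigma,\tau$, depending on $G_k$ and $o$, such that
\[
\mu_k^o=(1-p_k(o))\gamma+p_k(o)\sigma,\qquad \nu_k=(1-p_k(o))\gamma+p_k(o)\tau .
\]
The procedure generates the state of a token of level $k$ as follows.
\begin{itemize}
\item If the label is $\bot$, it draws from $\nu_k$.
\item If the label is $o\in\UU$, with probability $1-p_k(o)$ it draws from $\gamma$ and asks nothing. Otherwise it asks whether $o\in A$. It draws from $\sigma$ if the answer is yes, and from $\tau$ if it is no.
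\end{itemize}
In round $k<t$ it draws the labels of $\mathcal P_k$ and generates their states. In round $t$ it generates the states of the $U$ final tokens, and it merges them. By induction on $k$, each $G_k$ has the same law as in the circuit, and so has the pair formed by the seed and the output. This proves (i).

Now fix $A$, and set
\[
d_k=\sum_{o\in A}\pi(o)p_k(o),\qquad q_k=n_kE(d_k).
\]
The expected number of positive answers in round $k<t$ is $q_k$. In round $t$ it is $2U\,E(d_t)\le q_t$.

\medskip
\noindent\textbf{Third step: one more state has little effect on a shuffle.}
Fix $k<t$ and write $n=n_k$. Given $G_k$, the states $Z_1,\dots,Z_n$ of $\mathcal P_k$ are independent, with common law
\[
\lambda_k=\sum_{o\in A}\pi(o)\mu_k^o+(1-\pi(A))\nu_k .
\]
Set $s(z)=\TV(W_k(z,\cdot),W_k^\circ)$. We claim that
\begin{equation}\label{eq:infl}
E\Big(\sum_z\lambda_k(z)s(z)^2\Big)\le\frac{2B\log2}{n+1}.
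\end{equation}
Take one more new token of level $k$, with a label of law $\pi$, and call its state $Z_0$. Let $\xi_0,\dots,\xi_n$ be new fair bits, and let $X$ be the shuffle of the $Z_i$ with $\xi_i=1$. We apply Lemma~\ref{lem:infl} with $G=(G_k,Z_0,\dots,Z_n)$.

The variable $X$ is the output of a random merge circuit whose wiring and labels are independent of the seed and of the private coins. Hence $H(X\mid G)\le H(X\mid\omega)\le B\log2$, by \eqref{eq:kraft}. Given $G$, the law of $X$ is $W_k(Z_0,\cdot)$ when $\xi_0=1$ and $W_k^\circ$ when $\xi_0=0$. So $s_0(G)=s(Z_0)$, and $E(s_0^2)$ is the left side of \eqref{eq:infl}. Finally, $Z_0,\dots,Z_n$ are exchangeable given $G_k$, and the shuffle treats them symmetrically. The $n+1$ numbers $E(s_i^2)$ are therefore equal, and \eqref{eq:infl} follows.

\medskip
\noindent\textbf{Fourth step: the recursion.}
The signed measure $\mu_k^o-\nu_k$ has total mass zero, so
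\[
\mu_{k+1}^o-\nu_{k+1}=\sum_z\big(\mu_k^o(z)-\nu_k(z)\big)\big(W_k(z,\cdot)-W_k^\circ\big).
\]
The triangle inequality gives $p_{k+1}(o)\le\sum_z|\mu_k^o(z)-\nu_k(z)|\,s(z)$. Thus
\[
d_{k+1}\le\sum_zw(z)s(z),\qquad\text{where}\quad w(z)=\sum_{o\in A}\pi(o)\,|\mu_k^o(z)-\nu_k(z)| .
\]
We have $\sum_zw(z)=2d_k$. We also have $w\le\lambda_k$, because $\pi(A)\le1/2\le1-\pi(A)$. The Cauchy--Schwarz inequality and \eqref{eq:infl} give
\[
E(d_{k+1})\le\Big(E\sum_zw(z)\Big)^{1/2}\Big(E\sum_z\lambda_k(z)s(z)^2\Big)^{1/2}\le\sqrt{\frac{3B\,E(d_k)}{n_k}} .
\]
Multiplying by $n_{k+1}=2n_k$, we get $q_{k+1}\le\sqrt{12Bq_k}$. Since $q_0\le1/2$, it follows that
\[
q_k\le12B\qquad(0\le k\le t).
\]
Moreover $q_k\le2^k|A|/(2U)\le2^{k-t+1}|A|$, because $2^{t-1}<2U$. The expected number of positive answers is therefore at most
\[
12B+\sum_{j\ge0}\min\big(12B,2^{-j}|A|\big)\le12B\Big(4+\log_2^+\frac{|A|}{12B}\Big)\le48B\log_2\Big(2+\frac{|A|}B\Big).
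\]
This proves (ii). \qed

\subsection{The lower bound in Theorem~\ref{thm:main}(a)}\label{app:a}
Set $n=\lceil36\rho^2D/L^2\rceil$, so that $n\le37\rho^2D/L^2\le U$. Restrict the summary to $n$ objects of $\UU$, apply Theorem~\ref{thm:sim} to this smaller universe, and query the state returned by the procedure. By (i), for every set $A$ the result satisfies $\ell\le|A|\le\rho\ell$ with probability at least $1-\delta$.

Now put each of the $n$ objects in $A$ independently, with probability $1/2$ in a first experiment and with probability $b=1/(2\rho^2)$ in a second one. Let $P$ and $Q$ be the two laws of the \emph{transcript}, which consists of the seed, the coins, the answers and $\ell$.

\medskip
\noindent\textbf{First step: the two laws are far apart.}
In the first experiment, Hoeffding's inequality and $1-e^{-y}\ge ye^{-y}$ show that $|A|<\frac n2\rho^{-1/3}$ has probability at most
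\[
\exp\Big(-\frac n2(1-\rho^{-1/3})^2\Big)\le\exp\Big(-\frac{nL^2}{18\rho^{2/3}}\Big)\le\delta .
\]
A binomial variable of mean $v$ exceeds $e^yv$ with probability at most $\exp(-v(ye^y-e^y+1))\le\exp(-vy^2/2)$, for $y\ge0$. Hence, in the second experiment, $|A|>nb\rho^{1/3}=\frac n2\rho^{-5/3}$ has probability at most
\[
\exp\Big(-\frac{nL^2}{36\rho^2}\Big)\le\delta .
\]
So $\ell\ge\frac n2\rho^{-4/3}$ has probability at least $1-2\delta$ under $P$, and at most $2\delta$ under $Q$. By \eqref{eq:test}, $\KL(P\|Q)\ge D/3$.

\medskip
\noindent\textbf{Second step: the procedure learns little.}
Let $N_1$ and $N_0$ be the numbers of distinct objects for which the answer is yes and no. The seed and the coins have the same law in the two experiments. Once they are fixed, the procedure is a decision tree, and so
\[
\frac{dP}{dQ}=(2b)^{-N_1}\big(2(1-b)\big)^{-N_0}.
\]
Under $P$, the answer about a new object is a fair bit independent of the past. Hence $E_P(N_0)=E_P(N_1)$, and
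\[
\KL(P\|Q)=E_P(N_1)\log\frac1{4b(1-b)}=E_P(N_1)\big(2L-\log(2-e^{-2L})\big).
\]
For $y\ge0$, the derivative of $\log(2-e^{-y})$ is the positive convex function $1/(2e^y-1)$, which lies above its tangent $1-2y$. Thus $\log(2-e^{-y})\ge\max(0,y-y^2)$, and the last factor is at most $\min(2L,4L^2)$. By Theorem~\ref{thm:sim}(ii),
\[
\frac D3\le192\,BL^2\min(1,1/L)\log_2\Big(2+\frac nB\Big).
\]
Set $x=D/(BL^2)$. Then $n/B\le37\rho^2x$, and so $\log_2(2+n/B)\le3L+\log_2(2+37x)$. We obtain
\[
x\le576\big(3+\log_2(2+37x)\big).
\]
This bounds $x$ by an absolute constant, as required. \qed

\subsection{The lower bound in Theorem~\ref{thm:main}(b)}\label{app:b}
We may assume $B\le D/L$. Fix a set $A$ of $n=\lfloor\rho B\rfloor+1\le2\rho B\le U$ objects. In a semilattice sketch, the state depends only on the set of the circuit.

For a given seed, take a minimal $S\subseteq A$ with the same state as $A$. Then $|S|\le B$; this is also observed in \cite{CNSSS}. Indeed, suppose that two subsets $T,T'$ of $S$ have the same state, and that $o\in T\setminus T'$. Then $(S\setminus T)\cup T'$ has the state of $S$ and omits $o$, against minimality. So the $2^{|S|}$ subsets of $S$ have distinct states, and there are at most $2^B$ states.

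Every set between $S$ and $A$ has the same state as $A$. Hence, for each seed, some subset of exactly $B$ objects has this state. It follows that some fixed $A'\subseteq A$ of size $B$ has the same state as $A$ with probability at least
\[
\binom nB^{-1}\ge(2e\rho)^{-B}.
\]
On this event one of the two answers is wrong, because $n>\rho B$. Therefore $2\delta\ge(2e\rho)^{-B}$, that is,
\[
B\ge\frac{D-\log2}{L+1+\log2}\ge c\,\frac DL . \qed
\]

\subsection{The lower bound in Theorem~\ref{thm:main}(c)}\label{app:c}
We compare equal blocks with different blocks, as is done in \cite{CK} for deterministic algorithms. Set $k=\lceil D/\rho\rceil$ and $J=\lceil2\rho\rceil$. A \emph{block} is a sequence of $k$ independent uniform objects. The first stream repeats one block $S$ for $J$ times, and so it has $F_0\le k$. The second stream consists of $J$ independent blocks.

Since $\rho\ge L^2$, we have $U\ge40\rho D\ge e^2\rho k$. With $r=\lfloor\rho k\rfloor$, the second stream has $F_0\le\rho k$ with probability at most
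\[
\binom Ur\Big(\frac rU\Big)^{Jk}\le e^r\Big(\frac rU\Big)^{Jk-r}\le e^{-\rho k}\le\delta .
\]
Hence the event $\ell\le k$ has probability at least $1-\delta$ for the first stream, and at most $2\delta$ for the second. Let $P_j$ and $Q_j$ be the joint laws of the seed and of the state $X_j$ after $j$ blocks, for the two streams. By \eqref{eq:test} and data processing, $\KL(P_J\|Q_J)\ge D/3$.

Both $P_{j+1}$ and $Q_{j+1}$ arise by applying one and the same kernel to the triple made of the seed, the state and the next block. For the second stream, this block is independent of $(\omega,X_j)$. For the first it is $S$, which has the same marginal law. Data processing and the chain rule give
\[
\KL(P_{j+1}\|Q_{j+1})\le\KL(P_j\|Q_j)+I(S;\omega,X_j),
\]
where the information refers to the first stream. It equals $I(S;X_j\mid\omega)$, and it is at most $B\log2$ by \eqref{eq:kraft}. Since $P_1=Q_1$ and $J-1<2\rho$, we get $D/3\le2\rho B\log2$. Thus $B\ge D/(5\rho)$. \qed

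\section{Upper bounds for the three algorithms}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:bitmap}}
The bits are independent, and the bit $(c,k)$ is set with probability $p_k=1-\exp(-F_0e^{-k})$. In particular there are almost surely finitely many ones, and $E(\mathcal Y)=h(F_0)$.

\emph{Level.} Let $\Lambda(s)=\sum_k\log(1-p_k+p_ke^s)$ be the cumulant generating function of the number of ones in a column $c$. Then
\[
\Lambda''(s)=\sum_kg(y_k+s),\qquad g(y)=\frac{e^y}{(1+e^y)^2},\qquad y_k=\log\big(\exp(F_0e^{-k})-1\big).
\]
By convexity, $\exp(ev)-1\ge e(\exp(v)-1)$ for $v\ge0$, and so $y_k-y_{k+1}\ge1$. The function $g$ is unimodal, with maximum $1/4$ and integral $1$. Its sum over points at mutual distance at least $1$ is therefore at most $5/4$. Hence $\Lambda''\le5/4$ on the whole line, and the Chernoff bound gives
\[
P\big(|\mathcal Y-h(F_0)|>u\big)\le2e^{-2mu^2/5}.
\]
The right side equals $\delta$ for $u=\sqrt{5\log(2/\delta)/(2m)}$.

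\emph{Length.} For $x\ge1$, we have $xh'(x)=\sum_kv_ke^{-v_k}$ with $v_k=xe^{-k}$. One of the $v_k$ lies in $(1/e,1]$, and so $xh'(x)\ge1/4$. Thus $I_\delta$ is an interval of $\log$-length at most $8u=\sqrt{160\log(2/\delta)/m}$.

\emph{Size.} Given an integer $r\ge0$, let $w_c$ be the least $w\ge0$ such that column $c$ has ones at all $k<r-w$ and zeros at all $k\ge r+w$. We write $r$ with a prefix code of length $O(\log(r+2))$. Then, for each $c$, we write $w_c$ in unary, followed by the at most $2w_c$ remaining bits of the column. This description is self-delimiting. The stored state is the shortest such description, with the least $r$ in case of ties.

For $r=\lceil\log F_0\rceil$, we have
\[
P(w_c>w)\le\sum_{k\ge r+w}F_0e^{-k}+\sum_{k<r-w}\exp(-F_0e^{-k})\le2\sum_{j\ge w}e^{-j}\le4e^{-w}.
\]
The expected length is therefore $O(m+\log\log U)$. \qed

\subsection{Proof of Lemma~\ref{lem:floor}}
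The function $\kappa$ is monotone, and $\kappa(\bar X)=\kappa(X)$. So the map $X\mapsto\bar X$ is monotone and idempotent, and $\bar X\ge X$. These three properties give $\overline{\bar X\vee\bar X'}=\overline{X\vee X'}$. Hence the merge is a semilattice operation, and the state of a set $A$ is $\bar X$, where $X_c=\max_{o\in A}X_c(o)$. We store $\kappa(X)$ in $O(\log\log U)$ bits, and the numbers $\bar X_c-\kappa(X)$ in unary, in at most $9m$ bits.

The $X_c$ are independent, and $P(X_c\ge k)=1-\exp(-F_0R^{-k})$ for $1\le k\le k_{\max}$. Define $k_0$ by $R^{k_0}\le F_0/\log2<R^{k_0+1}$, so that $0\le k_0<k_{\max}$. Then
\[
P(X_c>k_0+1)\le1-2^{-1/R},\qquad P(X_c<k_0-1)\le2^{-R}.
\]
Let $p<1/2$ be the larger of these two bounds. On $R\ge2^{1/3}$, the function $4p(1-p)$ is continuous, smaller than $1$, and $O(1/R)$. It is thus at most $R^{-c_2}$ for an absolute $c_2>0$. By the Chernoff bound, the median of $X$ lies outside $[k_0-1,k_0+1]$ with probability at most $2(4p(1-p))^{m/2}\le2R^{-c_2m/2}$.

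Next, $P(X_c-k_0-1\ge j)\le R^{-j}$ for $j\ge0$. Comparison with a geometric variable gives
\[
E\big(R^{(X_c-k_0-1)_+/2}\big)\le1+R^{-1/2}\le2\le R^3 .
\]
By Markov's inequality, $P(\kappa(X)>k_0+1)\le R^{3m}R^{-4m}=R^{-m}$.

The stored median $M$ is the larger of $\kappa(X)$ and the median of $X$. Outside the exceptional events above, $|M-k_0|\le1$. Then $R^{M-1}\le F_0/\log2<R^{M+2}$, that is, $\ell\le F_0\le\rho\ell$. \qed

\subsection{Proof of Lemma~\ref{lem:restart}}
The bound on the size is immediate. Fix a stream, and first ignore the stopping rule. Group the stages in \emph{epochs} of $K$ consecutive ones, and let $i=\lfloor j/K\rfloor$ be the epoch reached at the end of the stream, so that $\ell=2^i/64$.

\medskip
\noindent\textbf{First step: the lower endpoint.}
Let $i_0$ be the least integer with $2^{i_0}\ge32F_0$. A stage of epoch $i_0$ can end only if the $F_0$ objects together set at least $m/2$ bits under the hash function of that stage. This event has probability at most $2^m32^{-m/2}\le e^{-m}$, and the events of different stages are independent. Hence $P(i>i_0)\le e^{-mK}$.

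If $i\le i_0$, then $2^i<64F_0\le64U$. So $\ell\le F_0$, and the stopping rule does not change the answer.

\medskip
\noindent\textbf{Second step: the upper endpoint.}
Let $N_j$ be the number of distinct objects read during stage $j$, with $N_j=0$ if the stage is never reached. Condition on the hash functions of the earlier stages. They determine $N_0,\dots,N_{j-1}$ and the point of the stream at which stage $j$ starts.

If $N_j>r$ for an integer $r$, the first $r$ distinct objects after that point leave more than $m/2$ bits unset. This has conditional probability at most $2^m\exp(-rm/(2M_j))$. Taking $r=\lfloor(3+x)M_j\rfloor\ge(2+x)M_j$, we get
\[
P\big(N_j>(3+x)M_j\mid\text{earlier stages}\big)\le e^{-mx/2},\qquad x\ge0 .
\]
Consequently, if $0\le sM_j\le m/4$,
\begin{equation}\label{eq:mgf}
E\big(e^{sN_j}\mid\text{earlier stages}\big)\le\frac{e^{3sM_j}}{1-2sM_j/m}\le e^{7sM_j}.
\end{equation}

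Let $i_1$ be the largest integer with $16K2^{i_1}<F_0$. If $i>i_1$, which always holds when $i_1<0$, then $F_0\le16K2^i=1024K\ell$. If $i\le i_1$, the whole stream is read during the stages $j<K(i_1+1)$. For these stages,
\[
\sum_jN_j\ge F_0>16K2^{i_1},\qquad\text{while}\qquad\sum_jM_j<2K2^{i_1}.
\]
We apply \eqref{eq:mgf} to these stages successively, with $s=m2^{-i_1}/4$. Markov's inequality gives
\[
P(i\le i_1)\le\exp\big((14-16)\,sK2^{i_1}\big)=e^{-mK/2}.
\]
The two steps together show that $\ell\le F_0\le1024K\ell$ with probability at least $1-2e^{-mK/2}$. \qed

\end{document}
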